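# FRUGAL SAMPLING OF RECURRENT SCALAR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations are needed to learn the drift of a recurrent scalar diffusion when each observation date may be chosen in the light of earlier observations. Call the diffusion *frugal* if any share below one of the Fisher information that a continuous record carries about a localized change in the drift can be retained with an expected number of observations proportional to expected local time. We give an integral test for frugality. The test is always sufficient. It is necessary when each half-line either has finite speed measure or keeps a probability bounded away from zero. Brownian motion passes: a span $T$ requires order $\sqrt T$ observations, against order $T$ for dates fixed in advance. Some recurrent diffusions fail.

We also give a schedule that uses no knowledge of the coefficients. Under growth conditions on scale and speed, it estimates a twice continuously differentiable drift at a point at the rate $n^{-1/3}$ in the number of observations, up to a factor that diverges arbitrarily slowly. The rate is the same in stationary and null recurrent models. No schedule improves on it near a stationary model, or near one whose expected local time varies regularly with positive index.

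KEYWORDS: Chronological local time, Diffusion, Drift, Fisher information, Null recurrence, Sequential design, Speed measure.

JEL CLASSIFICATION: C14, C22

## 1. INTRODUCTION

Diffusion models of prices and interest rates are often estimated without assuming stationarity. Bandi and Phillips (2001) showed that recurrence suffices for kernel estimation of the drift and diffusion functions. The precision of their estimators at a level $x$ is governed by the chronological local time $\overline L(T,x)$, which measures the time spent near $x$. This grows like $T$ for a stationary process, like $\sqrt T$ for Brownian motion, and can grow much more slowly. Later work, including Löcherbach and Loukianova (2008) and Aït-Sahalia and Park (2016), retains this normalization for continuous or equispaced records.

Nonstationarity therefore appears to be costly twice. It calls for a long span, and it wastes almost the entire sample, since the share of equispaced observations that fall near $x$ tends to zero. The first cost cannot be avoided. This paper concerns the second.

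Bandi and Phillips write their estimators in terms of the successive returns of the process to a neighborhood of a point. An observer who knew these dates could ignore the rest of the path. But a return cannot be detected without looking. An observer who finds the process far away must decide how long to wait, and a long wait may miss the return. Can the returns be caught at a bounded cost per unit of local time?

We show that the answer depends on the diffusion. Let $s$ be the speed density. Let $D(y)$ be the time needed, from $y$, to accumulate one unit of expected local time at the level of interest, capped at one plus Feller's function $V(y)$. If $\int s/D<\infty$, order $\mathbf E\overline L(T,x)$ observations retain any desired share below one of the information in a continuous record. Under a condition on the two ends of the state space, the converse holds for all schedules. The boundary lies strictly inside the recurrent class. In a family of processes close to the planar Bessel process, it is crossed where expected local time grows like $(\log T)^2$.

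The schedule behind this test depends on the coefficients. Our second schedule does not: each time the process is found in a cell of a fixed partition, that cell's waiting time is multiplied by a fixed factor. Under growth conditions on scale and speed, the usual limit theory for the drift then holds, and the rate in the number of observations no longer depends on how fast local time grows.

The closest earlier work that we know is Javeed and Hooker (2017), who choose observation dates sequentially on a fixed interval, by dynamic programming, to maximize the Fisher information for a parameter. Genon-Catalot and Jacod (1994) study random sampling for a parametric diffusion coefficient. Aït-Sahalia and Mykland (2003), Duffie and Glynn (2004) and Chorowski and Trabs (2016) treat given random sampling schemes for stationary processes. Galtchouk and Pergamenshchikov (2015) use sequential stopping on a regular grid in the ergodic case. Steps that lengthen with the distance to a target go back to Muller (1956), and Connor and Kendall (2007) use state-dependent subsampling to improve the recurrence of a positive recurrent chain. None of these gives a sampling cost under null recurrence.

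Section 2 defines the model and the schedules. Section 3 collects facts about local time. Section 4 describes the feasible schedule and the estimators. Section 5 states the results and Section 6 concludes. Proofs are in Appendix A and notation is in Appendix B.

## 2. THE MODEL, ASSUMPTIONS AND OBJECTS OF INTEREST

We consider

$$dX_t=\mu(X_t)dt+\sigma(X_t)dB_t,\qquad X_0=y_0,$$

on the real line, with generator $\mathcal A$. The level of interest is labeled $0$. The scale function and speed density are

$$S(y)=\frac{2}{\sigma^2(0)}\int_0^y\exp\Big(-\int_0^w\frac{2\mu}{\sigma^2}\Big)dw,\qquad s=\frac{2}{S'\sigma^2},$$

so that $s(0)=1$. Write $m(dy)=s(y)dy$, and let $M(y)$ be the $m$-measure of the interval between $0$ and $y$. Feller's function is $V=V_0$, where

$$V_y(z)=\int_y^z\Big(\int_y^w s(v)dv\Big)dS(w).$$

**ASSUMPTION 1:** *$\mu$ and $\sigma>0$ are twice continuously differentiable, and $S(\pm\infty)=\pm\infty$.*

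This makes $X$ recurrent and is maintained throughout. The next two conditions are used only where stated.

**ASSUMPTION 2:** *Either $m(0,\infty)<\infty$ or $\liminf_{t\to\infty}P_0(X_t\ge0)>0$. The corresponding alternative holds for the negative half-line.*

**ASSUMPTION 3:** *For some $C$ and all $|y|\ge2$,*

$$|S(2y)-S(y)|\ge C^{-1}(\log|y|)^7,\qquad M(2y)\le CM(y).$$

**REMARK 1:** Assumption 2 holds for symmetric models. It also holds whenever at least one half-line has finite speed measure, because a null recurrent process lies in such a set with probability tending to zero. Assumption 3 holds for Brownian motion and, more generally, when $\sigma=1$ and $y\mu(y)\to\vartheta<1/2$ as $|y|\to\infty$ (cf. Höpfner and Kutoyants (2003)). By the Cauchy–Schwarz inequality it holds for every positive recurrent model with bounded $\sigma$.

**DEFINITION 1:** (SCHEDULE) *A schedule is a sequence of dates $0=t_0<t_1<\cdots$ in which $t_{k+1}$ is a function of $X_{t_0},\dots,X_{t_k}$ and of a random variable independent of $X$. The intervals between dates are called waits. A schedule on $[0,T]$ ends at $T$ after a finite number $N_T$ of waits.*

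Fix a smooth, compactly supported $\psi\not\equiv0$, and consider the drifts $\mu+\theta\psi$. At $\theta=0$ the score of a continuous record is $W_T=\int_0^T(\psi/\sigma)(X_t)dB_t$. The Fisher informations of the continuous record and of the sampled data are

$$\mathcal I_T^c=\mathbf EW_T^2,\qquad \mathcal I_T=\mathbf E\big[\mathbf E(W_T\mid\text{data})^2\big].$$

Let $G_T=\mathbf E_0\overline L(T,0)$, where $\overline L(T,\cdot)$ is the Lebesgue density of occupation time. By (3.1) below, $\mathcal I^c_T\sim G_T\int(\psi/\sigma)^2dm$.

**DEFINITION 2:** (FRUGALITY) *$X$ is frugal if, for every $\varepsilon>0$, there are schedules on $[0,T]$, one for each $T$, such that*

$$\mathbf EN_T=O(G_T),\qquad \liminf_{T\to\infty}\mathcal I_T/\mathcal I^c_T\ge1-\varepsilon .$$

These schedules may depend on $\mu$ and $\sigma$, but not on $\theta$.

## 3. LOCAL TIME PRELIMINARIES

Put $\ell(t,z)=\overline L(t,z)/s(z)$, and let $\tau_z$ be the hitting time of $z$. The transition density $p_t(y,z)$ with respect to $m$ is positive, continuous and symmetric. Moreover, $p_t(y,y)$ decreases in $t$, and $p_t(0,0)\asymp t^{-1/2}$ on $(0,1]$ (Itô and McKean (1974)). Write

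$$G_t(y,z)=\int_0^tp_v(y,z)dv=\mathbf E_y\ell(t,z),$$

with $G_t(y,z)=0$ for $t\le0$. Then $G_t=G_t(0,0)\uparrow\infty$.

**LEMMA 1:** (STANDARD FACTS)

*(i) $\ell(t,z)-\ell(t,0)$ is the sum of a term bounded by $|S(z)|$ and a martingale with quadratic variation $2|\int_0^z\ell(t,w)dS(w)|$. Hence $|G_t(y,z)-G_t(y,0)|\le|S(z)|$.*

*(ii) $G_t(y,z)=\int_0^tP_y(\tau_z\le t-v)p_v(z,z)dv$, and $P_w(\tau_z\le r)\,G_{t-r}(y,z)\le G_t(y,w)$.*

*(iii) $P_y(\tau_z\le t)\le t/V_y(z)$, and $\mathbf E_0V(X_t)\le t$.*

*(iv) Let $T_\lambda=\inf\{t:\ell(t,0)>\lambda\}$. Under $P_0$, the law of the path on $[0,T_\lambda]$ is invariant under time reversal, and $\mathbf E_0\ell(T_\lambda,z)=\lambda$. An interval $[a,b]\not\ni0$ is crossed $2\lambda/(S(b)-S(a))$ times on average before $T_\lambda$.*

Parts (i) and (ii) and symmetry give $G_T(0,z)\le G_T$ and

$$G_T(y_0,z)\le G_T+|S(y_0)|\ \text{ for all }z,\qquad G_T(y_0,z)/G_T\to1\ \text{ locally uniformly.}\tag{3.1}$$

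**LEMMA 2:** (A MAXIMAL BOUND) *For $0<a<y$,*

$$\sup_tP_y(0<X_t\le a)\le C\Big(\frac{M(a)}{M(y)-M(a)}\Big)^{1/2}.$$

Let $\phi_t(y)=\mathbf E_y\operatorname{Var}_y(W_t\mid X_t)$ be the information lost in a wait of length $t$ begun at $y$. Given the data, the unobserved pieces of the path are independent bridges. Therefore

$$\mathcal I^c_T-\mathcal I_T=\mathbf E\sum_k\phi_{t_{k+1}-t_k}(X_{t_k}).\tag{3.2}$$

**LEMMA 3:** (THE LOSS IN ONE WAIT) *There are $c,C>0$ and a continuous, compactly supported $f$ such that, for all $y$ and $t$,*

$$cG_{t-2}(y,0)\le\phi_t(y)\le C(1+G_t(y,0)),\qquad \phi_t(y)\le t\,\mathbf E_y\int_0^tf^2(X_v)dv .$$

## 4. SAMPLING AND ESTIMATION

Choose an integer $n$, a bandwidth $h$ and a mesh $\Delta$. Partition the line into the cells

$$J_0=[-h,h],\qquad J_i=(2^{i-1}h,2^ih],\qquad J_{-i}=-J_i\quad(i\ge1).$$

The feasible schedule is as follows. *The $k$-th time that the process is observed in $J_i$, wait*

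$$\Delta\,(1+|i|^3/n)^{k-1}.\tag{4.1}$$

*Stop at the end of the $n$-th wait begun in $J_0$.*

Denote the final date by $\widehat T$ and the total number of observations by $N$. In $J_0$ every wait equals $\Delta$. Elsewhere a wait equals $\Delta$ plus $|i|^3/n$ times the total time already waited from $J_i$. The schedule thus slows down in proportion to its own estimate of the time spent in the current cell.

Let $hu_1,\dots,hu_n$ be the observations in $J_0$, and let $\xi_1,\dots,\xi_n$ be the increments that follow them. Let $\mathbf K$ be a symmetric Lipschitz probability density supported in $[-1,1]$, and put $\mathbf K_2=\int\mathbf K^2$. We define $\widehat\mu$ and $\widehat\sigma^2$ as the intercepts in the least squares regressions of $\xi_k/\Delta$ and $\xi_k^2/\Delta$ on $(1,u_k)$, with weights $\mathbf K(u_k)$. These are local linear estimators of the kind studied by Fan and Zhang (2003).

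## 5. MAIN RESULTS

### 5.1. *The Cost of Retaining Information*

We begin with two benchmarks.

**PROPOSITION 1:** *There is $c>0$ such that every schedule on $[0,T]$ satisfies*

$$\mathcal I^c_T-\mathcal I_T\ge c\,\big(G_T(y_0,0)-G_2\,\mathbf EN_T\big).$$

*If the dates are fixed in advance, then also $\mathcal I^c_T-\mathcal I_T\ge c\,(G_T(y_0,0)-G_{2N_T})$.*

For small $\varepsilon$, the order $G_T$ in Definition 2 is therefore the least possible. For Brownian motion, fixed dates require order $T$ observations however they are placed.

Now define

$$D(y)=\sup\{t\le1+V(y):\ \mathbf E_y\overline L(t,0)\le1\}.$$

This function is nondecreasing in $|y|$ on each half-line, and $D(0)>0$.

**THEOREM 1:** (AN INTEGRAL TEST FOR FRUGALITY)

*(i) $X$ is frugal if*

$$\int_{-\infty}^\infty\frac{s(y)}{D(y)}dy<\infty.\tag{5.1}$$

*(ii) Suppose that $\int_0^\infty s/D=\infty$ and $\liminf_{t\to\infty}P_0(X_t\ge0)>0$. There is $\varepsilon_0>0$ such that every family of schedules with $\liminf\mathcal I_T/\mathcal I^c_T\ge1-\varepsilon_0$ has $\mathbf EN_T/G_T\to\infty$. The same holds for the negative half-line.*

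*In particular, under Assumption 2, $X$ is frugal if and only if (5.1) holds.*

The test does not involve $\psi$. It is bracketed by two conditions that can be read directly from the coefficients.

**COROLLARY 1:** *$X$ is frugal if, for some $\eta>0$,*

$$\int\frac{\log^{1+\eta}(2+V)}{1+V}\,dm<\infty .$$

*Under Assumption 2, frugality requires $\int(1+V)^{-1}dm<\infty$.*

**COROLLARY 2:** (THE BOUNDARY) *Let $\sigma=1$, and let $\mu$ be smooth and odd, with*

$$\mu(y)=\frac1{2y}\Big(1-\frac{\kappa}{\log y}\Big)\quad\text{for }y\ge2,\qquad\kappa>-1.$$

*Then $X$ is recurrent and $G_T\asymp(\log T)^{1+\kappa}$. It is frugal if and only if $\kappa>1$.*

**REMARK 2:** Brownian motion is frugal by Corollary 1. For $\kappa=2$ in Corollary 2, order $(\log T)^3$ observations retain 99 percent of the information in a continuous record on $[0,T]$. For $\kappa=0$, which is the drift of the planar Bessel process, no schedule retains nearly all of it with order $G_T$ observations.

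### 5.2. *Function Estimation When the Tails Are Unknown*

**THEOREM 2:** (LIMIT THEORY UNDER THE FEASIBLE SCHEDULE) *Let Assumption 3 hold. Let $n\to\infty$, $h\to0$, $\delta:=\Delta/h^2\to0$, $n\Delta\to\infty$ and $n\Delta^4\to0$. Under (4.1), $\widehat T$ is finite with probability tending to one,*

$$N=O_p(n),\qquad 2h\overline L(\widehat T,0)/(n\Delta)\to_p1,$$

*and*

$$\widehat\mu-\mu(0)=\frac{\zeta_n}{\sqrt{h\overline L(\widehat T,0)}}+O_p(h^2),\qquad\zeta_n\Rightarrow\mathbf N(0,\mathbf K_2\sigma^2(0)),$$

$$\widehat\sigma^2-\sigma^2(0)=\frac{\zeta_n'}{\sqrt{h\overline L(\widehat T,0)/\Delta}}+O_p(h^2),\qquad\zeta'_n\Rightarrow\mathbf N(0,2\mathbf K_2\sigma^4(0)).$$

*The orders in probability are uniform over any family of models with common bounds on the constant in Assumption 3, on $|S(y_0)|$, on $1/\sigma^2$ over $[-4,4]$, and on the $C^2[-4,4]$ norms of $\mu$ and $\sigma^2$.*

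**REMARK 3:** (THE RATE OF CONVERGENCE) Let $\delta\to0$ as slowly as desired, and take $h=(n\delta)^{-1/6}$. Then

$$\widehat\mu-\mu(0)=O_p\big((n\delta)^{-1/3}\big).$$

This holds with the same schedule for stationary models with bounded $\sigma$, for Brownian motion, and for the models of Corollary 2 with $\kappa\ge7$, whose local time grows only logarithmically.

### 5.3. *Lower Bounds*

Say that a sequence $r_n\to0$ is a *barrier* for a class of schedules if there are $c>0$ and drifts $\mu_n$ with the following properties for large $n$.

- $\mu_n=\mu$ outside a shrinking neighborhood of $0$, and $\|\mu_n-\mu\|_{C^2}\le1$.
- For every schedule in the class, every estimator of the drift at $0$ errs by at least $cr_n$ with probability at least $1/4$, under either $\mu$ or $\mu_n$.

Here the schedule must be the same under both drifts.

**THEOREM 3:** (BARRIERS)

*(i) If $G_t\le Ct\,p_t(0,0)$ for all $t\ge1$, then $n^{-1/3}$ is a barrier for all schedules with at most $n$ observations.*

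*(ii) $G_n^{-2/5}$ is a barrier for all schedules that end by date $n$. These include $n$ equispaced observations with mesh at most one.*

The condition in (i) holds under positive recurrence. By the monotone density theorem, it also holds when $G_t$ varies regularly with positive index.

### 5.4. *Relation to Bandi and Phillips (2001)*

The drift variance in Theorem 2 is that of the single-smoothed estimator in their Remark 6, and it involves the *whole* local time accumulated by $\widehat T$. The observations that we skip therefore cost no first-order precision. For the diffusion estimator they print the constant $4\mathbf K_2$. Our factor $2$ is the variance of a squared standard normal variable.

By Theorem 3(ii), on an equispaced grid with mesh at most one no estimator of the drift beats $n^{-1/5}$ near Brownian motion. None beats a power of $\log n$ near the models of Corollary 2. Remark 3 improves on both bounds, in the second case for $\kappa\ge7$. The saving is in observations only, since the span must still be long enough to produce the required local time.

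## 6. CONCLUSION

Recurrence guarantees that information about the drift accumulates. Whether it can be collected at a bounded cost per unit is a separate property, decided under Assumption 2 by the integral (5.1). Under Assumption 3, an elementary rule removes the effect of nonstationarity on the rate per observation.

We have not settled necessity when a half-line of infinite speed measure violates Assumption 2. Nor have we found a schedule free of the coefficients that covers the whole class (5.1).

## APPENDIX A: PROOFS

**PROOF OF LEMMA 1:** Part (i) is Tanaka's formula for $S(X)$. Part (ii) follows from the strong Markov property and symmetry. Part (iii) follows from $\mathcal AV_y=1$ and optional stopping.

For (iv), the excursions from $0$, indexed by local time, form a Poisson point process whose characteristic measure is invariant under time reversal (Pitman and Yor (1982, Section 3)). Part (i) gives $\mathbf E_0\ell(T_\lambda,z)=\lambda$. Excursions from $a$ that reach $b$ occur at rate $1/|S(b)-S(a)|$ per unit of $\ell(\cdot,a)$, which gives the number of crossings.

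**PROOF OF LEMMA 2:** By the strong Markov property, $f^*(w)=\sup_tP_w(0<X_t\le a)$ is nonincreasing on $(a,\infty)$. Stein's (1970, Chapter III) maximal theorem states that $\|\sup_t|P_tg|\|_{L^2(m)}\le C\|g\|_{L^2(m)}$ for a symmetric Markov semigroup. Hence $f^*(y)^2(M(y)-M(a))\le C^2M(a)$.

**PROOF OF LEMMA 3:** Let $\Phi'=\psi/\sigma^2$ and $f=\mathcal A\Phi$. Then $f$ is continuous, compactly supported and not identically zero, and

$$W_t=\Phi(X_t)-\Phi(X_0)-\int_0^tf(X_v)dv.$$

The last bound of the lemma follows by Cauchy–Schwarz. The middle bound follows from $\phi_t(y)\le\mathbf E_yW_t^2$ and Lemma 1(i).

For the lower bound, take $v\in[0,1]$ and condition additionally on the values at the dates $v+j\le t$, $j=0,1,\dots$. This can only reduce the expected conditional variance, so

$$\phi_t(y)\ge\sum_{j:\,v+j+1\le t}\mathbf E_y\phi_1(X_{v+j}).$$

Integrating over $v$ and using Lemma 1(ii),

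$$\phi_t(y)\ge\int\phi_1(w)G_{t-1}(y,w)m(dw)\ge G_{t-2}(y,0)\int\phi_1(w)P_w(\tau_0\le1)m(dw).$$

It remains to show that $\phi_1(w)>0$ for $w>b:=\max\operatorname{supp}\psi$. Given $X_1=z>b$, the path stays above $b$ with positive probability, and then $W_1=0$. If $\phi_1(w)$ were zero, $\int_0^1f(X_v)dv$ would thus vanish almost surely on $\{X_1>b\}$. This is impossible, because the law of the path has full support and $f\not\equiv0$.

**PROOF OF PROPOSITION 1:** By (3.2) and Lemma 3, the loss is at least $c$ times the expected local time at $0$ accumulated more than two time units before the next observation. The last two units of any wait contribute at most $G_2$ in conditional expectation. This proves the first bound.

For fixed dates, these final stretches form a deterministic set $E$ of length at most $2N_T$. Stopping at $\tau_0$ and using the monotonicity of $p_t(0,0)$ gives $\int_Ep_t(y_0,0)dt\le G_{2N_T}$.

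**PROOF OF THEOREM 1(i):** We first show that $\log T=o(G_T)$. By Lemma 1(iii),

$$T/2\le\int_0^TP_0(V(X_t)\le2T)dt\le G_T\,m(V\le2T).$$

Since $D\le1+V$, condition (5.1) gives $\int_1^\infty m(V\le t)t^{-2}dt<\infty$. Hence $\int_1^\infty dt/(tG_t)<\infty$, and

$$\frac{\log T}{2G_T}\le\int_{\sqrt T}^T\frac{dt}{tG_t}\to0.$$

Fix an integer $j_0$ and a mesh $\Delta$. For large $T$, let $j_1$ be the least integer with $2^{j_1}\ge T$, and draw $U$ uniformly on $[0,2^{j_1})$. For $j_0\le j\le j_1$, the intervals of level $j$ are the sets $[U+k2^j,U+(k+1)2^j)$, $k\in\mathbb Z$, that meet $[0,T)$. Call such an interval *active* if its left endpoint $t$ is negative, or if $t\ge0$ and $D(X_t)<2^j$.

Starting at level $j_1$, bisect active intervals recursively, stopping at level $j_0$. The resulting pieces cover $[0,T)$. Observe at $0$, at $T$, and at the endpoints of the pieces in between. Inside each active piece, necessarily of level $j_0$, observe also on a grid of mesh at most $\Delta$. Each decision about an interval uses only the observation at its left endpoint, so this is a schedule.

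Let $a_j$ be the number of active intervals of level $j$. Averaging over $U$ and using (3.1), for large $T$,

$$\mathbf Ea_j\le1+2^{-j}\int_0^TP(D(X_t)<2^j)dt\le1+2G_T\,2^{-j}m(D<2^j).$$

By (5.1) and dominated convergence,

$$\eta(j_0):=\sum_{j\ge j_0}2^{-j}m(D<2^j)\le2\int\frac{dm}{D\vee2^{j_0}}\to0\qquad(j_0\to\infty).$$

There are at most $2+\sum_ja_j$ pieces. Their expected number is at most $C\log T+2\eta(j_0)G_T$, so $\mathbf EN_T=O(G_T)$.

An inactive piece of level $j$ beginning at $t$ has $G_{2^j}(X_t,0)\le1$. By Lemma 3, it loses at most a constant. The remaining waits have length at most $\Delta$. By Lemma 3 and (3.1), their total loss is at most $\Delta\,\mathbf E\int_0^Tf^2(X_t)dt\le C\Delta G_T$. Thus

$$\limsup_{T\to\infty}\frac{\mathcal I^c_T-\mathcal I_T}{G_T}\le C(\eta(j_0)+\Delta),$$

with $C$ free of $j_0$ and $\Delta$. The right side can be made arbitrarily small.

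**PROOF OF THEOREM 1(ii):** The function $P_0(X_t\ge0)$ is positive and continuous for $t>0$, and it tends to $1/2$ as $t\downarrow0$. By hypothesis, therefore, $c_0:=\inf_tP_0(X_t\ge0)>0$. Put $\Lambda=4/c_0$ and, for $z>0$, $F_z(t)=P_0(\tau_z\le t)$.

*Step 1: long remaining waits.* Apply Itô's formula to $V\mathbf 1_{[0,\infty)}$, stopped at $t\wedge\tau_z$. This gives

$$V(z)\ge\mathbf E_0\int_0^{t\wedge\tau_z}\mathbf 1\{X_v\ge0\}dv\ge t(c_0-F_z(t)).$$

Hence $F_z(\Lambda V(z)/2)\ge c_0/2$. If $V(z)\ge1$, Lemmas 1(ii) and 3 yield

$$G_{t-\Lambda V(z)}(y,z)\le\frac2{c_0}G_{t-2}(y,0)\le C\phi_t(y).\tag{A.1}$$

*Step 2: expected local time grows at least linearly up to time $\Lambda V$.* From any point of $[0,z)$, the probability of reaching $z$ within time $t$ is at least $F_z(t)$. So, for integer $b\ge1$,

$$F_z(bt)\ge\sum_{j=0}^{b-1}P_0(\tau_z>jt,\ X_{jt}\ge0)F_z(t)\ge b\,(c_0-F_z(bt))F_z(t).$$

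Suppose that $bt\le\Lambda V(z)$. If $F_z(bt)\le c_0/2$, the display gives $F_z(bt)\ge c_0bF_z(t)/2$. Otherwise $F_z(bt)\ge c_0bF_z(t)/(2\Lambda)$, because $bF_z(t)\le\Lambda$ by Lemma 1(iii).

Taking integer parts, $F_z(bt)\ge c_1bF_z(t)$ for all real $b\ge1$ with $bt\le\Lambda V(z)$, where $c_1=c_0/(4\Lambda)$. Since $bt-v\ge b(t-v)$, Lemma 1(ii) and symmetry give

$$G_{bt}(z,0)\ge c_1b\,G_t(z,0),\qquad b\ge1,\quad bt\le\Lambda V(z).\tag{A.2}$$

*Step 3: an inequality for one wait.* As $D\ge D(0)$, the hypothesis forces $m(0,\infty)=\infty$. Define $z_k>0$ by $M(z_k)=2^k$, and put $H_k=(z_{k-1},z_k]$ and $D_k=D(z_k)$. Fix $k_0$ with $V(z_{k_0-1})\ge1$, and let

$$\nu=\sum_{k=k_0}^{k_1}D_k^{-1}\,m|_{H_k}.$$

Since $2m(H_k)/D_k\ge\int_{H_{k+1}}dm/D$, the total mass $|\nu|$ tends to infinity with $k_1$. We claim that, with $C$ free of $y$, $t$ and $k_1$,

$$\int G_t(y,z)\nu(dz)\le C\big(1+G_t(y,0)+|\nu|\,\phi_t(y)\big).\tag{A.3}$$

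The left side equals

$$\sum_kD_k^{-1}\int_0^t\int_{H_k}p_{t-r}(y,z)\,m(dz)\,dr,$$

where $r$ is the time remaining in the wait. Three ranges of $r$ cover the domain of integration.

(a) *$r>\Lambda V(z)$.* By (A.1), this range contributes at most $C|\nu|\phi_t(y)$.

(b) *$2\Lambda D_k<r\le\Lambda V(z)$.* Here $D(z)\le D_k<V(z)$, so $G_{D(z)}(z,0)=1$. Also $D(z)\le r/2$. By (A.2), $D_k^{-1}\le CG_{r/2}(z,0)/r$. The contribution is thus at most

$$C\int_0^t\mathbf E_yG_{r/2}(X_{t-r},0)\frac{dr}r=C\int_0^t\int_{t-r}^{t-r/2}p_v(y,0)\,dv\,\frac{dr}r\le C(\log2)\,G_t(y,0).$$

The last step uses that, for fixed $v$, $r$ lies between $t-v$ and $2(t-v)$.

(c) *$r\le2\Lambda D_k$.* Substitute $r=2\Lambda wD_k$. The contribution is

$$2\Lambda\int_0^1\mathbf E_y\sum_k\mathbf 1\{2\Lambda wD_k\le t,\ X_{t-2\Lambda wD_k}\in H_k\}\,dw.$$

Fix $w$. The dates in this sum are nonincreasing in $k$. Hence the event that $j$ is the largest index with a nonzero term is determined by the path up to the $j$-th date. Given that part of the path, Lemma 2 bounds the expectation of the $k$-th term by $C2^{(k-j)/2}$ for $k\le j-2$. The expected sum is therefore bounded by a constant. This proves (A.3).

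*Step 4: summation.* The length of a wait is known when it begins. We may thus sum (A.3) over the waits of any schedule, using the strong Markov property and (3.2):

$$\int G_T(y_0,z)\nu(dz)\le C\big(\mathbf EN_T+G_T(y_0,0)+|\nu|(\mathcal I_T^c-\mathcal I_T)\big).$$

Divide by $G_T$ and use (3.1). If $\liminf\mathcal I_T/\mathcal I_T^c\ge1-\varepsilon_0$, we obtain

$$|\nu|(1-C'\varepsilon_0)\le C\big(1+\liminf\mathbf EN_T/G_T\big),$$

with $C'$ free of $k_1$. Take $\varepsilon_0<1/C'$ and let $k_1\to\infty$.

For the final assertion of the theorem, note that a half-line of finite speed measure contributes a finite amount to (5.1).

**PROOF OF COROLLARY 1:** Necessity follows from $D\le1+V$.

For sufficiency, let $b\ge1$. If $D(y)<r$ and $V(y)>br$, then $G_r(y,0)\ge1$. By symmetry and Lemma 1(iii),

$$m(D<r)\le m(V\le br)+\int_0^rP_0(V(X_t)>br)dt\le m(V\le br)+r/b.\tag{A.4}$$

Take $r=2^j$ and $b=j^{1+\eta}$, divide by $2^j$, and sum over $j\ge1$. The sum on the left bounds $\int dm/D$ up to a constant. The first term on the right sums to at most $C\int(1+V)^{-1}\log^{1+\eta}(2+V)\,dm$. The second term is summable.

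**PROOF OF COROLLARY 2:** For large $y$,

$$s(y)\asymp y(\log y)^{-\kappa},\qquad S(y)\asymp(\log y)^{1+\kappa},\qquad V(y)\asymp y^2.$$

Assumption 2 holds by symmetry, and $\int(1+V)^{-1}dm=\infty$ when $\kappa\le1$.

Since $y\mu(y)$ is bounded, Itô's formula gives $\mathbf E_0X_t^{2q}\le C_q(1+t)^q$ for every integer $q\ge1$. For $r\ge1$, the term $r/b$ in (A.4) may therefore be replaced by $C_qrb^{-q}$. When $\kappa>1$, take $b=j^\eta$ with $0<\eta<\kappa-1$ and $q\eta>1$. Summing as before gives (5.1).

Finally, $2\mathbf E_0\ell(\tau,0)=\mathbf E_0|S(X_\tau)|$ for bounded stopping times $\tau$. The moment bound gives $G_T\le C(\log T)^{1+\kappa}$. The exit time from $\{V<T/2\}$ has mean $T/2$, so it precedes $T$ with probability at least $1/2$. Stopping there gives the reverse bound.

**PROOF OF THEOREM 2:** We first take $y_0=0$. Put

$$\lambda=n\Delta/m(J_0)\asymp n\delta h,\qquad T^*=T_{2\lambda}.$$

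For $i\ge1$, let $a_i=2^{i-1}h$ and $M_i=M(a_i)$. Negative cells are treated in the same way. Assumption 3 and the regularity of $S$ and $s$ on $[-4,4]$ imply

$$S(a_i)-S(a_i/2)\ge chi^7,\qquad M(4a_i)\le CM_i,\qquad ch\le M_i\le C^ih.\tag{A.5}$$

For the first bound when $a_i/2=2^k\ge2$, use $i\le k(3+\log_2(1/h))$ and the boundedness of $h(3+\log_2(1/h))^7$.

*Step 1: the waits and their number.* Let $O_i$ be the time spent in $(0,4a_i]$ before $T^*$. Let $Z_i$ be the total number of crossings of $[a_i/2,a_i]$ and of $[2a_i,4a_i]$ before $T^*$. By Lemma 1(iv) and (A.5),

$$\mathbf EO_i\le Cn\delta hM_i,\qquad\mathbf EZ_i\le Cn\delta i^{-7}.$$

Fix $A\ge3$. With probability at least $1-C/A$, for all cells,

$$O_i\le Ai^2n\delta hM_i,\qquad Z_i\le An\delta i^{-5}.\tag{A.6}$$

Work on this event, with $n$ so large that $A\delta<1$.

Suppose that $N_i\ge1$ waits begin in $J_i$ before $T^*$. Of the first $N_i-1$, at most $Z_i$ leave $(a_i/2,4a_i)$. The others have total length at most $O_i$. Since the waits increase, the first $(N_i-1-Z_i)^+$ of them have total length at most $O_i$. By (4.1), the next one is at most $\Delta+i^3O_i/n$. All $N_i$ waits are therefore bounded by

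$$(1+i^3/n)^{Z_i}(\Delta+i^3O_i/n)\le g_i:=CAi^5\delta hM_i.\tag{A.7}$$

A visited cell has $Z_i\ge1$, so $i^5<n$. Comparing (4.1) with (A.7) and using (A.5),

$$N_i\le1+Cn\,i^{-3}\log(g_i/\Delta)\le1+Cn\,i^{-3}(i+\log A).$$

Hence at most $Cn\log A$ observations are taken before $T^*\wedge\widehat T$.

*Step 2: the missed time.* Let $R$ be the time spent in $J_0$ before $T^*$ during waits begun outside $J_0$. On (A.6), every date counted in $R$ is preceded within time $g_i$ by a visit to the inner endpoint of $J_i$, for some $i\ne0$.

For $|y|<h$ we have

$$V_y(a_i)\ge c(1-|y|/h)^2hi^7M_i.$$

For $i\le2$ this follows from local regularity. For $i\ge3$ it follows from (A.5) and

$$V_y(a_i)\ge\big(M(a_i/2)-M(h)\big)\big(S(a_i)-S(a_i/2)\big).$$

By Lemma 1(iii), the probability that a path from $y$ reaches the inner endpoint of some $J_i$ within time $g_i$ is at most

$$q(y)=\min\{1,\ CA\delta(1-|y|/h)^{-2}\}.$$

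Now reverse the path on $[0,T^*]$, by Lemma 1(iv), and apply the Markov property. On (A.6), $R$ is bounded by a variable whose expectation is at most

$$2\lambda\int_{J_0}q\,dm\le Cn\Delta\sqrt{A\delta}.$$

As $A$ is arbitrary, $R=o_p(n\Delta)$.

*Step 3: the design.* Let $T'=\widehat T\wedge T^*$ and $\rho=\ell(T',0)/\lambda\le2$. By Lemma 1(i) and (iv) and Doob's inequality, for $|z|\le2h$,

$$\mathbf E\sup_{t\le T^*}|\ell(t,z)-\ell(t,0)|\le C(h+\sqrt{\lambda h})=o(\lambda).$$

So, for Lipschitz $g\ge0$ supported in $[-2,2]$,

$$\frac1{n\Delta}\int_0^{T'}g(X_t/h)dt=\frac\rho2\int g+o_p(1).$$

During a wait begun in $J_0$, the oscillation of $g(X_t/h)$ has conditional mean $O(\sqrt\delta)$. Summing over the waits begun in $J_0$ before $T'$, we get

$$\frac1n\sum g(u_k)\le\frac\rho2\int g+o_p(1).\tag{A.8}$$

By Step 2, equality holds when $g$ is supported in $[-1,1]$.

Approximate $\mathbf 1_{[-1,1]}$ from above and below. The number of these waits is then $n(\rho+o_p(1))$. It cannot exceed $n$, whereas $\rho=2$ when $T'=T^*$. Hence $T'=\widehat T$ with probability tending to one, and $\rho\to_p1$. This proves the claims about $\widehat T$, $N$ and $\overline L(\widehat T,0)$.

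For general $y_0$, realize $X$ as the part of a path from $0$ that follows its first visit to $y_0$. Define $T^*$, $O_i$ and $Z_i$ from the longer path. The bounds of Steps 1 and 2 remain valid, and the uniform estimate in Step 3 applies to subintervals. The local time at $0$ used before reaching $y_0$ has mean $|S(y_0)|=o(\lambda)$, so the conclusions are unchanged.

*Step 4: the estimators.* Replace each $\xi_k$ by the increment stopped on leaving $(-1,1)$. This changes the estimators with probability $O(n\Delta^4)\to0$. With $y=hu_k$, Itô's formula and the Burkholder inequalities give the conditional moments

$$\mathbf E\xi_k=\Delta\mu(y)+O(\Delta^2),\qquad\mathbf E\xi_k^2=\Delta\sigma^2(y)+O(\Delta^2),$$

$$\mathbf E\xi_k^4=3\Delta^2\sigma^4(y)+O(\Delta^{5/2}),\qquad\mathbf E\xi_k^8=O(\Delta^4).$$

By the equality in (A.8), the weighted design matrix divided by $n$ converges in probability to $\frac12\operatorname{diag}(1,\int u^2\mathbf K)$. Also $n^{-1}\sum\mathbf K^2(u_k)\to_p\mathbf K_2/2$. Taylor expansion shows that the conditional means contribute an error $O_p(h^2+\Delta)=O_p(h^2)$.

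The centered versions of $\xi_k/\sqrt\Delta$ and $\xi_k^2/\Delta$, set to zero for visits that never occur, are martingale differences with bounded fourth moments. Their conditional variances tend to $\sigma^2(0)$ and $2\sigma^4(0)$. The martingale central limit theorem (Hall and Heyde (1980, Corollary 3.1)) gives asymptotic variances $2\mathbf K_2\sigma^2(0)/(n\Delta)$ and $4\mathbf K_2\sigma^4(0)/n$ for the two intercepts. Substituting $n\Delta\sim2h\overline L(\widehat T,0)$ yields the stated limits. All the estimates used depend only on the bounds listed in the theorem.

**PROOF OF THEOREM 3:** Let $\chi$ be smooth, odd and supported in $(-1,1)$, with $\chi'(0)=1$. For a small $\gamma>0$, put

$$\varepsilon=\gamma h^3,\qquad\Phi(y)=\varepsilon\chi(y/h),\qquad\widetilde\mu=\mu+\sigma^2\Phi'.$$

Then $\widetilde\mu(0)-\mu(0)=\gamma\sigma^2(0)h^2$ and $\|\widetilde\mu-\mu\|_{C^2}\le C\gamma$. The new scale and speed densities are $S'e^{-2\Phi}$ and $se^{2\Phi}$. By Pinsker's inequality and the two-point argument, it suffices to bound the Kullback–Leibler divergence between the two laws of the data by $C\gamma^2$.

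For (ii), take $h=G_n^{-1/5}$. By Girsanov's theorem and (3.1), the divergence of the continuous record on $[0,n]$ is at most $C\gamma^2h^5G_n=C\gamma^2$.

For (i), take $h=n^{-1/6}$. We prove that

$$|\widetilde p_t(y,z)-p_t(y,z)|\le C\varepsilon\,p_t(y,z)\qquad\text{for all }t,y,z.\tag{A.9}$$

Each observation then contributes at most $C\varepsilon^2$ to the divergence, whatever its date. The chain rule gives the total $Cn\varepsilon^2=C\gamma^2$.

*Short waits.* The logarithm of the Girsanov density is

$$\Phi(X_t)-\Phi(X_0)-\int_0^t\big(\mathcal A\Phi+\tfrac12\sigma^2\Phi'^2\big)(X_v)dv=O\big(\varepsilon(1+t/h^2)\big),$$

uniformly over paths. This proves (A.9) for $t\le C_0h^2$, for any fixed $C_0$.

*Long waits, with $y,z\in J_0$.* For $|\arg\omega|\le3\pi/4$, consider the bilinear form

$$\mathcal E_\omega(f,g)=\int f'g'/S'+\omega\int fg\,dm,\qquad\|f\|_\omega^2=\mathcal E_{|\omega|}(f,\bar f).$$

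The resolvent density $r_\omega$ satisfies $\mathcal E_\omega(r_\omega(y,\cdot),g)=g(y)$. Moreover,

$$|\mathcal E_\omega(f,\bar f)|\ge c\|f\|_\omega^2,\qquad|f(y)|^2\le r_{|\omega|}(y,y)\|f\|^2_\omega.$$

Hence $\|r_\omega(y,\cdot)\|_\omega^2\le Cr_{|\omega|}(y,y)$. The coefficients of the perturbed form differ by a factor $1+O(\varepsilon)$, so the same bound holds for $\widetilde r_\omega$. Consequently,

$$|r_\omega(y,z)-\widetilde r_\omega(y,z)|=\big|(\widetilde{\mathcal E}_\omega-\mathcal E_\omega)(r_\omega(y,\cdot),\widetilde r_\omega(z,\cdot))\big|\le C\varepsilon\max_{w\in J_0}r_{|\omega|}(w,w).$$

Invert the Laplace transform along the arc $|\omega|=1/t$, $|\arg\omega|\le3\pi/4$, and the two rays that continue it. On this contour,

$$r_{|\omega|}(w,w)\le r_{1/t}(w,w)\le CG_t(w,w)\le C(G_t+h).$$

For $t\ge C_0h^2$ and small $h$, we have $G_t\ge c\sqrt{C_0}\,h$. The hypothesis $G_t\le Ctp_t(0,0)$ holds automatically for $t\le1$. It follows that

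$$|\widetilde p_t(y,z)-p_t(y,z)|\le C\varepsilon G_t/t\le C\varepsilon\,p_t(0,0).$$

Next, Cauchy–Schwarz and the spectral theorem give

$$|P_{t/2}f(y)-P_{t/2}f(0)|^2\le|S(y)|\,\mathcal E_0(P_{t/2}f,P_{t/2}f)\le|S(y)|\,\|f\|^2_{L^2(m)}/t.$$

Therefore

$$\|p_{t/2}(y,\cdot)-p_{t/2}(0,\cdot)\|^2_{L^2(m)}\le Ch/t\le CC_0^{-1/2}p_t(0,0).$$

Since $p_t(y,z)$ is the inner product of $p_{t/2}(y,\cdot)$ and $p_{t/2}(z,\cdot)$, a large $C_0$ makes $p_t(y,z)\ge p_t(0,0)/2$. Thus (A.9) holds for all $t$ when $y,z\in J_0$.

*Other points.* For $y\notin J_0$, let $y^*$ be the nearest endpoint of $J_0$. Then

$$p_t(y,z)=p_t^{\mathrm{kill}}(y,z)+\int_0^tp_{t-v}(y^*,z)\,P_y(\tau_{y^*}\in dv),$$

where the first term is the density of the process killed on reaching $J_0$. That term and the hitting law are the same in both models. So (A.9) passes from $(y^*,z)$ to $(y,z)$. Applying this once for $z\in J_0$, and once more after using symmetry, proves (A.9) in general.

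## APPENDIX B: NOTATION

| Symbol | Meaning |
|---|---|
| $P_y$, $\mathbf E_y$ | law and expectation from $y$ (from $y_0$ if no subscript) |
| $P_t$ | transition semigroup |
| $\overline L$, $\ell$ | occupation densities with respect to Lebesgue and speed measure |
| $G_T$ | expected local time at $0$, starting from $0$ |
| $\Rightarrow$, $\to_p$ | convergence in law and in probability |
| $a\asymp b$, $a\sim b$ | ratio bounded above and below; ratio tending to one |
| $c$, $C$ | positive constants that may change from line to line |

## REFERENCES

AÏT-SAHALIA, Y. and P. A. MYKLAND (2003): "The Effects of Random and Discrete Sampling When Estimating Continuous-Time Diffusions," *Econometrica*, 71, 483-549.

AÏT-SAHALIA, Y. and J. Y. PARK (2016): "Bandwidth Selection and Asymptotic Properties of Local Nonparametric Estimators in Possibly Nonstationary Continuous-Time Models," *Journal of Econometrics*, 192, 119-138.

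BANDI, F. M. and P. C. B. PHILLIPS (2001): "Fully Nonparametric Estimation of Scalar Diffusion Models," Cowles Foundation Discussion Paper No. 1332. Revised version in *Econometrica*, 71 (2003), 241-283.

CHOROWSKI, J. and M. TRABS (2016): "Spectral Estimation for Diffusions with Random Sampling Times," *Stochastic Processes and their Applications*, 126, 2976-3008.

CONNOR, S. B. and W. S. KENDALL (2007): "Perfect Simulation for a Class of Positive Recurrent Markov Chains," *Annals of Applied Probability*, 17, 781-808.

DUFFIE, D. and P. GLYNN (2004): "Estimation of Continuous-Time Markov Processes Sampled at Random Time Intervals," *Econometrica*, 72, 1773-1808.

FAN, J. and C. ZHANG (2003): "A Reexamination of Diffusion Estimators with Applications to Financial Model Validation," *Journal of the American Statistical Association*, 98, 118-134.

GALTCHOUK, L. I. and S. M. PERGAMENSHCHIKOV (2015): "Efficient Pointwise Estimation Based on Discrete Data in Ergodic Nonparametric Diffusions," *Bernoulli*, 21, 2569-2594.

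GENON-CATALOT, V. and J. JACOD (1994): "Estimation of the Diffusion Coefficient for Diffusion Processes: Random Sampling," *Scandinavian Journal of Statistics*, 21, 193-221.

HALL, P. and C. C. HEYDE (1980): *Martingale Limit Theory and Its Application*. Academic Press: New York.

HÖPFNER, R. and YU. KUTOYANTS (2003): "On a Problem of Statistical Inference in Null Recurrent Diffusions," *Statistical Inference for Stochastic Processes*, 6, 25-42.

ITÔ, K. and H. P. MCKEAN (1974): *Diffusion Processes and Their Sample Paths*. Springer-Verlag: Berlin.

JAVEED, A. and G. HOOKER (2017): "Timing Observations of Diffusions," arXiv:1709.00771.

LÖCHERBACH, E. and D. LOUKIANOVA (2008): "On Nummelin Splitting for Continuous Time Harris Recurrent Markov Processes and Application to Kernel Estimation for Multi-Dimensional Diffusions," *Stochastic Processes and their Applications*, 118, 1301-1321.

MULLER, M. E. (1956): "Some Continuous Monte Carlo Methods for the Dirichlet Problem," *Annals of Mathematical Statistics*, 27, 569-589.

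PITMAN, J. and M. YOR (1982): "A Decomposition of Bessel Bridges," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59, 425-457.

STEIN, E. M. (1970): *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*. Princeton University Press: Princeton.
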